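\documentclass{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title[Polyak's closedness theorem almost everywhere]{Polyak's closedness theorem almost everywhere: four quadratic forms, but not five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when the closedness part of Polyak's theorem survives, up to a null set, in infinite dimensions. The joint image of at most four real quadratic forms always has a boundary of Lebesgue measure zero. On the other hand, we construct five trace class forms on $\ell_2$, one of them positive definite, whose joint image is dense in a half-space but fills an arbitrarily small part of the unit cube. For non-homogeneous functions the corresponding numbers are three and four. If the operators are bounded and have a positive invertible linear combination, the boundary is null for any number of functions. Some consequences for the S-procedure are given.
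\end{abstract}

\maketitle

\section{Introduction}

Let $\HH$ be a real Hilbert space and let $\Phi=(\phi_1,\dots,\phi_k)$, where
\begin{equation}\label{phi}
\phi_i(x)=\langle A_ix,x\rangle+\langle x,a_i\rangle+b_i,
\end{equation}
the $A_i$ are bounded selfadjoint operators, $a_i\in\HH$ and $b_i\in\R$. Polyak \cite{Polyak} proved that, when $3\le\dim\HH<\infty$ and some linear combination of the $A_i$ is positive definite, the joint image $\Phi(\HH)$ of two such functions, or of three homogeneous ones, is convex and closed. In finite dimensions the closedness holds for every $k$, because $\Phi$ is proper. Even without a positive definite combination the image is semialgebraic, so that
\begin{equation}\label{defect}
\overline{\Phi(\HH)}\setminus\Phi(\HH)
\end{equation}
has measure zero. This is the set of $y\in\R^k$ for which the system $\Phi(x)=y$ can be solved to any accuracy, but not exactly.

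In \cite{CFM}, Contino, Fongi and Muro carried the convexity statements over to infinite dimensional spaces. They showed that closedness may fail there, both for pairs of compact positive definite operators and for pairs of positive invertible operators, and they recovered it under additional compactness assumptions. Since the images in their examples are convex, the set \eqref{defect} is still null. This leaves open whether closedness always holds \emph{almost everywhere}, also when there are too many forms for the image to be convex.

The closest results that we know for arbitrary $k$ concern joint numerical ranges on infinite dimensional complex Hilbert spaces. These correspond to the case in which one of the operators is the identity. Li and Poon \cite{LP} proved that such ranges are star-shaped. M\"uller and Tomilov \cite{MT} proved that they contain the interior of their closure, provided that the joint essential numerical range has nonempty interior; this condition fails as soon as one operator is compact. A related question, on the measure of the set of critical values of a polynomial map on a Hilbert space, is studied in \cite{LRT}.

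In this work we find the exact number of forms for which closedness holds almost everywhere. For $k\le4$ homogeneous forms, with no assumption at all, the boundary of the joint image has $\sigma$-finite $(k-1)$-dimensional Hausdorff measure. For $k=5$ this fails badly, even under Polyak's hypothesis: given $\varepsilon>0$, there are five trace class operators, one of them positive definite, whose joint image is dense in a half-space and meets $[-1,1]^5$ in a set of measure less than $\varepsilon$ (Theorem \ref{five}). More precisely, let $p$ be the dimension of the space of those $\mu\in\R^k$ for which $\sum\mu_iA_i$ has finite rank, and let $q=k-p$. We prove that, for homogeneous forms, the set \eqref{defect} can have positive measure if and only if
\[
p\ge2,\qquad q\ge2,\qquad p+q\ge5
\]
(Theorem \ref{types}). If some linear combination is positive and \emph{invertible}, the boundary is null for every $k$ (Theorem \ref{dominated}). This applies to every joint numerical range of bounded operators.

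For non-homogeneous functions the threshold drops by one. Three functions always have an image with null boundary, whereas the image of four can be a dense open subset of $\R^4$ whose complement has infinite measure. We end with applications to the value of equality constrained quadratic programs and to the S-procedure.

\section{Limits of Polyak's closedness: the homogeneous case}

In this section we construct the example with five forms and then prove that it is optimal. We begin by fixing some notation.

The letter $V$ denotes a real vector space of any dimension. A \emph{quadratic mapping} $F=(f_1,\dots,f_k):V\to\R^k$ is given by $F(x)=B_F(x,x)$, with $B_F$ symmetric and bilinear. No continuity is assumed. The \emph{rank} of a form $f$ is the codimension of its radical $\{x:B_f(x,\cdot)=0\}$. If $f$ vanishes on a subspace $U$ with a finite dimensional complement $Z$, then it has finite rank, because its radical contains $\{u\in U:B_f(u,Z)=0\}$. We say that $F$ has \emph{type} $(p,q)$ if the subspace
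\[
\Big\{\mu\in\R^k:\ \sum\mu_if_i\text{ has finite rank}\Big\}
\]
has dimension $p$ and codimension $q$.

As in \cite{CFM}, for a selfadjoint operator $A>0$ means that $\langle Ax,x\rangle>0$ for $x\ne0$, and $GL(\HH)^+$ is the set of bounded invertible operators $A>0$. Inequalities between vectors of $\R^d$ are understood coordinatewise, $\one=(1,\dots,1)$, and $e_1,\dots,e_d$ is the canonical basis. A \emph{cone} is a set invariant under multiplication by positive scalars.

\medskip

The following lemma allows us to pass from semidefinite to definite operators with full control of the image.

\begin{lemma}\label{definite}
Let $\Phi_0:\HH_0\to\R^k$ be as in \eqref{phi}, where $\HH_0\neq\{0\}$ is separable, the operators are of trace class and the last one is positive semidefinite. Then there is $\Phi:\ell_2\to\R^k$ as in \eqref{phi}, with trace class operators and $A_k>0$, such that
\[
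\Phi(\ell_2)=\{\Phi_0(0)\}\cup\big(\Phi_0(\HH_0)+(0,\infty)e_k\big).
\]
If $\Phi_0$ is homogeneous, so is $\Phi$. In that case $\langle\mu,\Phi\rangle$ has infinite rank when $\mu_k\ne0$, and has the same rank as $\langle\mu,\Phi_0\rangle$ when $\mu_k=0$.
\end{lemma}

\begin{proof}
Fix a trace class operator $T>0$ on $\HH_0$. For $x=(x_j)_{j\ge1}$ in $\ell_2(\HH_0)\cong\ell_2$ put
\[
\sigma(x)=\sum_j2^{-j}x_j,\qquad \tau(x)=\sum_j8^{-j}\langle Tx_j,x_j\rangle,\qquad \Phi=\Phi_0\circ\sigma+\tau e_k.
\]
The map $\sigma$ is bounded and onto, and $\tau$ is given by a positive definite trace class operator. Hence the operators of $\Phi$ have the required properties.

Let $\xi\in\HH_0$. On the affine subspace $\sigma^{-1}(\xi)$ the function $\tau$ is continuous and unbounded. Its infimum is $0$, since it equals $2^{-j}\langle T\xi,\xi\rangle$ at the sequence with $x_j=2^j\xi$ and all other entries zero. Therefore $\tau(\sigma^{-1}(\xi))$ is $(0,\infty)$ if $\xi\ne0$, and $[0,\infty)$ if $\xi=0$. This gives the formula for the image.

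In the homogeneous case, if $\mu_k\ne0$ then $\langle\mu,\Phi\rangle$ is definite on the infinite dimensional kernel of $\sigma$. If $\mu_k=0$, it is the composition of $\langle\mu,\Phi_0\rangle$ with a linear surjection.
\end{proof}

\begin{theorem}\label{five}
For every $\varepsilon>0$ there are selfadjoint trace class operators $A_1,\dots,A_5$ on $\ell_2$, with $A_5>0$, such that $F(x)=(\langle A_ix,x\rangle)_{i=1}^5$ has type $(3,2)$,
\[
\overline{F(\ell_2)}=\{y\in\R^5:y_5\ge0\},
\]
and $F(\ell_2)\cap[-1,1]^5$ has measure less than $\varepsilon$.
\end{theorem}

The idea is the following. The first two forms prescribe the slope $\theta$ of a vector $(z_1,z_2)$ but leave its length free. Upper bounds on the other three forms exclude all $z_1$ with $R_n\le|z_1|<R_{n+1}$, unless $\theta$ is very close to a number $\theta_n$. We take the $\theta_n$ dense.

\begin{proof}
Fix $0<\eta<\min\{1,\varepsilon\}/48$. Let $(\theta_n)_{n\ge1}$ be a sequence with $|\theta_n|\le n$ such that every real number is the limit of a subsequence. Set
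\[
\delta_n=\eta2^{-n},\qquad R_n=\eta\,8^{n^2-1},\qquad \alpha_n=\frac3{\delta_nR_n},\qquad \beta_n=\frac{6R_{n+1}^{1/2}}{\eta^{3/2}\delta_n}.
\]
The set $\Omega=\bigcup_n(\theta_n-\delta_n,\theta_n+\delta_n)$ has measure at most $2\eta$. For $x=(w,t,s,v,z_1,z_2,u)$ in $\HH_0=\R^6\oplus\ell_2$, write $\xi_n=2^{-n}u_n/\beta_n$ and define $F_0=(f_1,\dots,f_5)$ by
\begin{gather*}
f_1=wz_1,\qquad f_2=wz_2,\qquad f_3=ws-tz_1,\\
f_4=v^2-sz_1+\sum_n\beta_n^2\xi_n^2,\qquad
f_5=w^2+t^2+\sum_n\alpha_n^2(\xi_n-z_2+\theta_nz_1)^2.
\end{gather*}
Since $\beta_n\ge1$ and $\sum\alpha_n^2(2+\theta_n^2)<\infty$, these forms are given by trace class operators. Clearly $f_5\ge0$.

\smallskip
\emph{Step 1. There is no $x\in\HH_0$ at which}
\begin{equation}\label{forbidden}
|f_1|\ge\eta,\qquad f_2/f_1\notin\Omega,\qquad \sgn(f_1)f_3\le1,\qquad f_4\le1,\qquad f_5\le1.
\end{equation}
Suppose that there is one, and put $r=|z_1|$ and $\theta=f_2/f_1$, so that $z_2=\theta z_1$. From $f_5\le1$ we get $|w|,|t|\le1$, and hence $r\ge\eta=R_1$. Moreover,
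\[
sz_1=\frac{ws\,r^2}{f_1}=\frac{(f_3+tz_1)r^2}{f_1}\le\frac{(1+r)r^2}{\eta}\le\frac{2r^3}{\eta^2}.
\]
Choose $n$ with $R_n\le r<R_{n+1}$. From $f_4\le1$ we obtain $\beta_n^2\xi_n^2\le1+sz_1\le4(r/\eta)^3$. From $f_5\le1$ we obtain $|\xi_n-(\theta-\theta_n)z_1|\le1/\alpha_n$. As $|\theta-\theta_n|\ge\delta_n$,
\[
\delta_nr\le\frac1{\alpha_n}+\frac{2(r/\eta)^{3/2}}{\beta_n}
=\frac{\delta_nR_n}3+\frac{\delta_nr}3\Big(\frac r{R_{n+1}}\Big)^{1/2}\le\frac23\,\delta_nr,
\]
which is a contradiction.

\smallskip
\emph{Step 2. Every $y\in\R^5$ with $y_1\ne0$ and $y_5>0$ lies in $\overline{F_0(\HH_0)}$.}
Let $r_n=(R_nR_{n+1})^{1/2}=8^{n+1/2}R_n$ and take
\[
z_1=r_n,\quad z_2=\theta_nr_n,\quad w=\frac{y_1}{r_n},\quad t=\sgn(y_1)\sqrt{y_5},\quad s=\frac{(y_3+tr_n)r_n}{y_1}.
\]
Let $u$ be the finitely supported sequence with $\xi_m=(\theta_n-\theta_m)r_n$ for $m<n$ and $\xi_m=0$ for $m\ge n$. Then $f_1=y_1$, $f_2=\theta_ny_1$ and $f_3=y_3$. Below, $C$ denotes various constants independent of $n$. The terms of the series in $f_5$ with $m\le n$ vanish, so
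\[
0\le f_5-y_5-\frac{y_1^2}{r_n^2}
\le CR_nR_{n+1}\sum_{m>n}\frac{m^24^m}{R_m^2}
\le Cn^24^n\frac{R_n}{R_{n+1}}\le Cn^216^{-n}.
\]
Thus $f_5\to y_5$. On the other hand,
\[
\sum_m\beta_m^2\xi_m^2\le Cn^34^nR_nr_n^2\le Cn^32^{-n}r_n^3,
\qquad sz_1=\Big(\frac{\sqrt{y_5}}{|y_1|}+o(1)\Big)r_n^3.
\]
Hence $f_4-v^2\to-\infty$, and for large $n$ we may choose $v$ so that $f_4=y_4$. It remains to let $n\to\infty$ along a subsequence with $\theta_n\to y_2/y_1$.

\smallskip
Finally, let $F$ be obtained from $F_0$ by Lemma \ref{definite}. By Step 2 the closure of its image is $\{y_5\ge0\}$. By Step 1 every $y\in F(\ell_2)\cap[-1,1]^5$ satisfies $|y_1|<\eta$ or $y_2\in y_1\Omega$. These two conditions define subsets of the cube of measure at most $32\eta$ and $16\eta$, respectively. By the last part of Lemma \ref{definite}, $\langle\mu,F\rangle$ has finite rank exactly when $\mu_4=\mu_5=0$.
\end{proof}

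\begin{corollary}\label{bad}
Let $p,q\ge2$ and $p+q\ge5$. There is a quadratic mapping $F$ of type $(p,q)$ on $\ell_2$, determined by trace class operators with a positive definite linear combination, such that $\overline{F(\ell_2)}\setminus F(\ell_2)$ has positive measure.
\end{corollary}

\begin{proof}
Type $(3,2)$ is given by Theorem \ref{five}. For type $(2,3)$, enlarge $\HH_0$ by an orthogonal copy of $\ell_2$, add to $f_3$ a positive definite trace class form on this copy, and then apply Lemma \ref{definite}. The closure of the image is again $\{y_5\ge0\}$. When $f_1>0$, \eqref{forbidden} involves only an upper bound for $f_3$. So the image still omits all $y\in[0,1]^5$ with $y_1\ge\eta$ and $y_2\notin y_1\Omega$, and these form a set of positive measure.

The remaining types are reached by appending new forms on new orthogonal summands. The square of a real variable raises $p$ by one, and a positive definite trace class form on $\ell_2$ raises $q$ by one. In both cases the image $S$ is replaced by $S\times[0,\infty)$. The sum of the new form and the previous positive definite combination is positive definite.
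\end{proof}

Next we show that no other type admits such an example. Call a subset of $\R^d$ \emph{thin} if it has $\sigma$-finite $(d-1)$-dimensional Hausdorff measure. Thin sets are Lebesgue null. We use two groups of standard facts.

\begin{itemize}
\item[(a)] Polynomial images of semialgebraic sets are semialgebraic. The boundary of a semialgebraic subset of $\R^d$, and the set of critical values of a polynomial map $\R^n\to\R^d$, are semialgebraic of dimension less than $d$, and hence thin. See \cite{BCR}.
\item[(b)] A set $E\subseteq\R^d$ is thin if and only if $(0,\infty)\times E$ is thin in $\R^{d+1}$. One implication follows by taking products of coverings. The other follows from Eilenberg's inequality \cite[Theorem 7.7]{Mattila}, by which almost all parallel hyperplane sections of a set of finite $d$-dimensional measure have finite $(d-1)$-dimensional measure. Now let $S\subseteq\R\times\R^d$ be a cone and $\Sigma=\{y:(1,y)\in S\}$. Using the diffeomorphism $(t,y)\mapsto(t,ty)$, we see that $\partial S\cap\{t>0\}$ is thin if and only if $\partial\Sigma$ is thin.
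\end{itemize}

We also need the following well known criterion.

\begin{lemma}\label{graph}
Let $E\subseteq\R^d$ and $e\in\R^d\setminus\{0\}$. Suppose that for each $y\in E$ there is an open cone $K\ni e$ such that $E$ does not meet $y+K$ in some neighbourhood of $y$. Then $E$ is thin.
\end{lemma}

\begin{proof}
Assume $|e|=1$, let $P$ be the orthogonal projection onto $e^\perp$, and put $K_n=\{v:\langle v,e\rangle>n|Pv|,\ |v|<1/n\}$. Then $E$ is the union of the sets $E_n=\{y\in E:E\cap(y+K_n)=\emptyset\}$. Two points $y,y'\in E_n$ at distance less than $1/n$ satisfy $|\langle y-y',e\rangle|\le n|P(y-y')|$. So $E_n$ is covered by countably many Lipschitz graphs.
\end{proof}

The next lemma says that the image is monotone in all the directions of infinite rank. The use of mutually orthogonal vectors together with a theorem of combinatorial convexity is adapted from Knill, Laflamme and Viola \cite{KLV} and from Li and Poon \cite[Proposition 2.4 and Theorem 3.1]{LP}. They obtain a point from Tverberg's theorem, while we need an open cone.

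\begin{lemma}\label{cone}
Let $F:V\to\R^k$ have type $(p,q)$. After an invertible linear change of coordinates in $\R^k$ we may write $F=(G,Q)$, with $G:V\to\R^p$ and $Q:V\to\R^q$, in such a way that:
\begin{itemize}
\item[(i)] the intersection $U$ of the radicals of the components of $G$ has finite codimension, and $G(x+u)=G(x)$ for $x\in V$, $u\in U$;
\item[(ii)] for all $x\in V$ and all $y\ge0$ in $\R^q$ there is $u\in U$ with $Q(x+u)=Q(x)+y$.
\end{itemize}
Here $U=V$ if $p=0$.
\end{lemma}

\begin{proof}
Choose coordinates in which the first $p$ forms have finite rank. Then (i) holds, and no nontrivial combination of the components of $Q$ vanishes on a subspace of finite codimension. We may assume $q\ge1$.

Let $M=q^2(q+1)+q$. There are $u_1,\dots,u_M\in U$, with $B_Q(u_i,u_j)=0$ for $i\ne j$, such that any $q$ of the vectors $v_i=Q(u_i)$ are linearly independent. Indeed, once $u_1,\dots,u_n$ are chosen, we look for $u_{n+1}$ in a subspace of finite codimension, and it suffices that $Q(u_{n+1})$ avoid finitely many hyperplanes through the origin. This is possible, since a finite product of nonzero quadratic forms on that subspace is not identically zero.

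For $J\subseteq\{1,\dots,M\}$ with at most $q^2$ elements, let $K_J$ be the interior of the convex cone generated by $\{v_i:i\notin J\}$. Any $q+1$ of these families of generators have $q$ members in common, so the corresponding sets $K_J$ have a common point. By Helly's theorem, $K=\bigcap_JK_J$ is a nonempty open convex cone.

Let $y\in K$. Applying Carath\'eodory's theorem for cones $q+1$ times, each time discarding the indices already used, we find disjoint sets $J_0,\dots,J_q$, each with at most $q$ elements, and numbers $\lambda_i\ge0$, such that $y=\sum_{i\in J_j}\lambda_iv_i$ for every $j$. The vectors $w_j=\sum_{i\in J_j}\sqrt{\lambda_i}\,u_i$ are mutually $B_Q$-orthogonal and satisfy $Q(w_j)=y$. Given $x\in V$, the $q$ linear equations $B_Q(x,\sum_jt_jw_j)=0$ have a solution $t\in\R^{q+1}$ with $|t|=1$. For $u=\sum_jt_jw_j$ we get $Q(x+u)=Q(x)+y$.

Finally, take coordinates in $\R^q$ with respect to a basis contained in $K$. Then every nonzero $y\ge0$ belongs to $K$, and (ii) follows.
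\end{proof}

In the rest of this section we use the coordinates of Lemma \ref{cone}. We write $S=F(V)$, which is a cone, and fix a finite dimensional complement $Z$ of $U$.

\begin{proposition}\label{easy}
If $F$ has type $(p,q)$ with $p\le1$ or $q\le1$, then $\partial S$ is thin.
\end{proposition}

\begin{proof}
If $q=0$, then $S=G(Z)$ is semialgebraic.

Let $q=1$. If $Q$ takes a negative value on $U$, then $Q(z+U)=\R$ for all $z\in Z$, and $S=G(Z)\times\R$. Otherwise $Q^{1/2}$ is a seminorm on $U$. Let $\widehat U$ be the associated Hilbert space, with canonical map $u\mapsto[u]$. Let $Z_0$ be the subspace of those $z\in Z$ for which $B_Q(z,\cdot)$ is bounded on $U$ with respect to this seminorm. If $Q\ge-c$ on $z+U$, then $B_Q(z,u)^2\le(Q(z)+c)Q(u)$ for $u\in U$, so $z\in Z_0$. Thus $Q(z+U)=\R$ for $z\notin Z_0$, by Lemma \ref{cone}(ii). For $z\in Z_0$ we can write $B_Q(z,u)=\langle Lz,[u]\rangle$ with $L:Z_0\to\widehat U$ linear, and then
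\[
Q(z+u)=h(z)+\|Lz+[u]\|^2,\qquad h(z):=Q(z)-\|Lz\|^2.
\]
Hence $Q(z+U)$ is $[h(z),\infty)$ if $z$ lies in the subspace $L^{-1}([U])$, and is $(h(z),\infty)$ for the other $z\in Z_0$. Since $h$ is a quadratic form, $\{(z,y):z\in Z,\ y\in Q(z+U)\}$ is semialgebraic. So is its image $S$ under $(z,y)\mapsto(G(z),y)$.

Now let $p\le1\le q$. Suppose that $\Sigma\subseteq\R^q$ satisfies $\Sigma+[0,\infty)^q\subseteq\Sigma$. For $y\in\overline\Sigma$ the open set $y+(0,\infty)^q$ is contained in $\Sigma$, so $\partial\Sigma$ is thin by Lemma \ref{graph}. If $p=0$ this applies to $S$. If $p=1$ it applies to the two sections $\{y:(\pm1,y)\in S\}$, and we conclude by (b), since the hyperplane $\{0\}\times\R^q$ is thin.
\end{proof}

The remaining type is $(2,2)$, where monotonicity and homogeneity control only three of the four directions. For the fourth we use a bound on connected components which does not depend on the dimension. The topology of sets defined by two quadratic inequalities has been much studied (see e.g.\ \cite{Lerario}), and we claim no novelty for the next lemma.

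\begin{lemma}\label{components}
If $f_1,f_2$ are quadratic forms on $\R^n$, then $X=\{f_1<0,\ f_2<0\}$ has at most four connected components.
\end{lemma}

\begin{proof}
It suffices to show that the image $X'$ of $X$ in projective space has at most two components. Suppose that $x_1,x_2,x_3\in X$ represent points in three different ones. Composing the forms with the linear map $\R^3\to\R^n$, $e_i\mapsto x_i$, we may assume that $n=3$. Adding small positive definite forms to $f_1$ and $f_2$ shrinks $X'$ and keeps the three points in it. So we may also assume that the conics $C_i=\{f_i=0\}\subset\R P^2$ are nonsingular and transversal. Each is empty or a topological circle, and they have $m\le4$ common points.

Call \emph{arcs} the components of $C_1\cap\{f_2<0\}$ and of $C_2\cap\{f_1<0\}$. The boundary of $X'$ consists of the arcs and the $m$ common points. Near a point of an arc, $X'$ is a half-plane in suitable coordinates, and near a common point it is a quadrant. Hence each arc, together with its endpoints, meets the closure of exactly one component of $X'$. Every component has nonempty boundary, because $X'\ne\R P^2$.

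If $m=0$ there are at most two arcs, and thus at most two components. If $m>0$, every arc of $C_2$ shares an endpoint with an arc of $C_1$, so every component is adjacent to an arc of $C_1$. Since $f_2$ changes sign along $C_1$ at each common point, there are $m/2\le2$ such arcs. In both cases we reach a contradiction.
\end{proof}

\begin{lemma}\label{intervals}
Let $f_1,f_2,g_1,g_2$ be quadratic forms on $V$. Then
\[
I=\{g_2(x):\ g_1(x)=1,\ f_1(x)<0,\ f_2(x)<0\}\subseteq\R
\]
has at most $32$ connected components.
\end{lemma}

\begin{proof}
If $33$ points of $I$ lie in different components, the same is true after restricting the forms to the span of $33$ vectors which produce them. So we may assume that $V=\R^n$. We may also assume that $g_1,g_2$ are linearly independent, since otherwise $I$ has at most one point. Let $X$ be as in Lemma \ref{components} and let $Y=\{g_1=g_2=0\}$.

We claim that $X\setminus Y$ has at most $16$ components. Recall that removing a real algebraic set of codimension at least two does not disconnect a connected open set. If the polynomials $g_1,g_2$ are coprime, then $Y$ is such a set, and the claim follows from Lemma \ref{components}. Otherwise $g_i=l\,l_i$, with $l\ne0$ linear and $l_1,l_2$ independent linear forms, so that $Y=\{l=0\}\cup\{l_1=l_2=0\}$. A component of $X\cap\{l>0\}$ either is a component of $X$ or has a point of $X\cap\{l=0\}$ in its closure. As $X$ is open, each component of $X\cap\{l=0\}$ meets the closure of exactly one component of $X\cap\{l>0\}$. By Lemma \ref{components}, applied on $\R^n$ and on $\{l=0\}$, the set $X\cap\{l>0\}$ has at most $4+4$ components. The same holds for $X\cap\{l<0\}$. Since $\{l_1=l_2=0\}$ has codimension two, the claim follows.

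The continuous map $(g_1,g_2)/|(g_1,g_2)|$ sends each component of $X\setminus Y$ onto a connected subset of the unit circle. Such a subset meets the open right half of the circle in at most two connected pieces. Since $X$ is a cone, $I$ is the set of slopes of the points in these pieces.
\end{proof}

\begin{proposition}\label{twotwo}
If $F$ has type $(2,2)$, then $\partial S$ is thin.
\end{proposition}

\begin{proof}
Write $G=(G_1,G_2)$ and $Q=(Q_1,Q_2)$. By (b), and since $G_1$ may be replaced by $-G_1$, it is enough to prove that
\[
\Sigma=\{(\theta,y)\in\R\times\R^2:(1,\theta,y)\in S\}
\]
has thin boundary. For $y\in\R^2$ let
\[
I_y=\{G_2(x):\ G_1(x)=1,\ Q(x)<y\}.
\]
These sets increase with $y$. By Lemma \ref{intervals} with $f_i=Q_i-y_iG_1$ and $g_i=G_i$, the boundary of $I_y$ has at most $64$ points. By the definition and by Lemma \ref{cone},
\begin{equation}\label{sandwich}
(\theta,y)\in\Sigma,\ y<y'\ \Longrightarrow\ \theta\in I_{y'};\qquad
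\theta\in I_y,\ y\le y'\ \Longrightarrow\ (\theta,y')\in\Sigma.
\end{equation}

Fix $R>0$ and let $0<\delta<1$. Cover $[-R,R]^3$ by the open cubes of side $2\delta$ centred at the points $(\theta,y)$ of $\delta\mathbb Z^3\cap[-R-1,R+1]^3$, and put $J_\theta=(\theta-\delta,\theta+\delta)$. If such a cube meets $\partial\Sigma$, it meets both $\Sigma$ and its complement. By \eqref{sandwich}, $J_\theta$ then meets $I_{y+\delta\one}$ and is not contained in $I_{y-\delta\one}$. Therefore one of the following holds:
\begin{enumerate}
\item $J_\theta$ contains a point of $\partial I_{y+\delta\one}$;
\item $J_\theta\subseteq I_{y+\delta\one}$ and $J_\theta\not\subseteq I_{y-\delta\one}$.
\end{enumerate}
For fixed $y$, (1) holds for at most $128$ values of $\theta$. For fixed $\theta$ and fixed $y_1-y_2$, (2) holds for at most two values of $y$, by monotonicity. Hence $\partial\Sigma\cap[-R,R]^3$ is covered by $O(\delta^{-2})$ cubes of side $2\delta$, and its two-dimensional Hausdorff measure is finite.
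\end{proof}

We can now state the complete answer in terms of the type.

\begin{theorem}\label{types}
Let $p,q\ge0$ be integers with $p+q\ge1$. The following are equivalent:
\begin{itemize}
\item[(i)] $p\le1$, or $q\le1$, or $p=q=2$;
\item[(ii)] $\partial F(V)$ is thin for every quadratic mapping $F$ of type $(p,q)$ on every real vector space $V$;
\item[(iii)] $\overline{F(\HH)}\setminus F(\HH)$ is null for every quadratic mapping $F$ of type $(p,q)$ on a separable Hilbert space $\HH$ which is determined by trace class operators with a positive definite linear combination.
\end{itemize}
In particular, the joint image of at most four quadratic forms always has thin boundary, and four cannot be replaced by any larger number.
\end{theorem}

\begin{proof}
Propositions \ref{easy} and \ref{twotwo} show that (i) implies (ii). Clearly (ii) implies (iii). If (i) fails, then (iii) fails by Corollary \ref{bad}. Every pair with $p+q\le4$ satisfies (i).
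\end{proof}

The dimension in (ii) cannot be lowered in general, since the planar images in \cite{CFM} already omit a half-line of their closure.

In Theorem \ref{five} the positive definite form does not dominate the others. Our next result shows that this is unavoidable, whatever the number of forms.

\begin{theorem}\label{dominated}
Let $F=(f_1,\dots,f_k)$ be a quadratic mapping on $V$. Suppose that there is $\mu\in\R^k$ such that
\begin{equation}\label{dom}
|f_i(x)|\le\sum_j\mu_jf_j(x)\qquad\text{for all }x\in V,\ 1\le i\le k.
\end{equation}
Then $\partial F(V)$ is thin.
\end{theorem}

\begin{proof}
Put $\|x\|^2=\sum_j\mu_jf_j(x)$. By polarization, $B_F$ is bounded with respect to this seminorm. Passing to a quotient, we may assume that it is a norm. Write $F=(G,Q)$ as in Lemma \ref{cone}. By Proposition \ref{easy} we may assume $p,q\ge1$. The subspace $U$ is closed and has finite codimension, so the projection $\pi$ onto $Z$ along $U$ is bounded. Let $\Delta$ be the set of critical values of $G|_Z$. By (a), $\Delta\times\R^q$ is thin.

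Let $(g,y)\in\partial S$ with $g\notin\Delta$, and take $x_n$ with $F(x_n)\to(g,y)$. The sequence $(x_n)$ is bounded, so we may assume that $z_n=\pi x_n$ converges to some $z\in Z$. Then $G(z)=g$, and $G|_Z$ is a submersion at $z$. By the local normal form of a submersion, there are $\rho,L>0$ with the following property: for $n$ large and $|g'-g|<\rho$ there is $h\in Z$ such that
\[
G(x_n+h)=G(z_n+h)=g',\qquad \|h\|\le L|g'-G(z_n)|.
\]
Since $x_n$ and $h$ remain bounded,
\[
Q(x_n+h)\le Q(x_n)+L'|g'-G(z_n)|\one,
\]
where $L'$ does not depend on $n$ or $g'$. Taking $n$ large and using Lemma \ref{cone}(ii), we see that $S$ contains every point of the open set
\[
\{(g',y'):\ |g'-g|<\rho,\ \ y'>y+L'|g'-g|\one\}.
\]
This set is therefore disjoint from $\partial S$. Lemma \ref{graph}, with $e=(0,\one)$, shows that $\partial S\setminus(\Delta\times\R^q)$ is thin.
\end{proof}

\begin{corollary}\label{ranges}
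Let $A_1,\dots,A_k$ be bounded selfadjoint operators on a real or complex Hilbert space $\HH$, and let $F(x)=(\langle A_ix,x\rangle)_{i=1}^k$.
\begin{enumerate}
\item If some real linear combination of the $A_i$ lies in $GL(\HH)^+$, or if all the $A_i$ are positive semidefinite, then $\partial F(\HH)$ is thin.
\item The joint numerical range $\{F(x):\|x\|=1\}$ always has thin boundary. In particular it differs from its closure by a null set.
\end{enumerate}
\end{corollary}

\begin{proof}
Regard $\HH$ as a real vector space. In both cases of (1), condition \eqref{dom} holds. For (2), apply (1) to the identity together with $A_1,\dots,A_k$, and use (b).
\end{proof}

\section{The non-homogeneous case}

The positive results pass to functions of the form \eqref{phi} by the homogenization used in \cite{Polyak,CFM}, at the cost of one extra form.

\begin{proposition}\label{nonhom}
Let $\Phi:\HH\to\R^k$ be as in \eqref{phi}. Then $\partial\Phi(\HH)$ is thin in each of the following cases:
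\begin{enumerate}
\item $k\le3$;
\item no nontrivial linear combination of $A_1,\dots,A_k$ has finite rank;
\item some linear combination $\sum\mu_iA_i$ lies in $GL(\HH)^+$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $\R\oplus\HH$ define $F=(f_0,\dots,f_k)$ by
\[
f_0(t,x)=t^2,\qquad f_i(t,x)=\langle A_ix,x\rangle+t\langle x,a_i\rangle+t^2b_i.
\]
As $F(-1,x)=F(1,-x)$, we have $\Phi(\HH)=\{y:(1,y)\in F(\R\oplus\HH)\}$. By (b), it suffices to know that the image of $F$ has thin boundary. In case (1) there are at most four forms, and in case (2) the type is $(1,k)$, so Theorem \ref{types} applies. In case (3), for large $\lambda$ the form $\lambda f_0+\sum\mu_if_i$ is bounded below by a positive multiple of $t^2+\|x\|^2$, so Theorem \ref{dominated} applies.
\end{proof}

The loss of one function in (1) is real, even under Polyak's hypothesis. Here the image can be computed exactly.

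\begin{theorem}\label{four}
Let $E\subset\R\setminus\{0\}$ be closed in $\R$ and nowhere dense. There is $\Phi:\ell_2\to\R^4$ as in \eqref{phi}, with trace class operators and $A_4>0$, such that
\[
\R^4\setminus\Phi(\ell_2)=\{y:\ y_1\in E,\ \ y_2-2y_1y_3+y_1^2y_4\le0\}.
\]
Thus $\Phi(\ell_2)$ is open and dense. If $E$ has positive measure, then the complement of $\Phi(\ell_2)$ has infinite measure.
\end{theorem}

\begin{proof}
Write $\R\setminus E=\bigcup_n(\theta_n-\delta_n,\theta_n+\delta_n)$ with $0<\delta_n\le1$. The sequence $(\theta_n)$ is necessarily unbounded. Choose $c_n>0$ with $\sum c_n(1+\theta_n^2)<\infty$. For $(z,s,t,u)$ in $\HH_0=\R^3\oplus\ell_2$, define $\Phi_0=(\phi_1,\dots,\phi_4)$ by
\begin{align*}
\phi_1&=z, &\phi_2&=2zs+\sum_nc_n(\theta_n^2-\delta_n^2)u_n^2,\\
\phi_3&=s+zt+\sum_nc_n\theta_nu_n^2, &\phi_4&=2t+\sum_nc_nu_n^2.
\end{align*}
Let $D(y)=y_2-2y_1y_3+y_1^2y_4$. The variables $s$ and $t$ cancel in
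\begin{equation}\label{eliminate}
D(\Phi_0(z,s,t,u))=\sum_nc_n\big((z-\theta_n)^2-\delta_n^2\big)u_n^2.
\end{equation}
For given $z$ and $u$, we can choose $t$ and then $s$ so as to give $\phi_4$ and $\phi_3$ any prescribed values. Hence $y\in\Phi_0(\HH_0)$ if and only if $D(y)$ is a value of the right hand side of \eqref{eliminate} with $z=y_1$. This diagonal form always has a positive coefficient, and it has a negative one exactly when $z\notin E$. Therefore
\[
\Phi_0(\HH_0)=\{y:y_1\notin E\}\cup\{y:D(y)\ge0\}.
\]
Now apply Lemma \ref{definite}. Since $D(y+\lambda e_4)=D(y)+\lambda y_1^2$, $\Phi_0(0)=0$ and $0\notin E$, the new image is $\{y:y_1\notin E\}\cup\{y:D(y)>0\}$.
\end{proof}

\section{Applications}

Let $\phi_0,\dots,\phi_m$ be as in \eqref{phi}. For $c\in\R^m$ consider the optimal value
\[
\nu(c)=\inf\{\phi_0(x):\ \phi_i(x)=c_i,\ 1\le i\le m\}\in[-\infty,\infty].
\]
Continuity of $\nu$ at $c$ means that the value is stable under small errors in the constraints.

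\begin{proposition}\label{value}
If $m\le2$, or if $A_0\in GL(\HH)^+$, then $\nu:\R^m\to[-\infty,\infty]$ is continuous at almost every point.
\end{proposition}

\begin{proof}
Let $S$ be the image of $(x,s)\mapsto(\phi_0(x)+s^2,\phi_1(x),\dots,\phi_m(x))$ on $\HH\oplus\R$. By Proposition \ref{nonhom}, $\partial S$ is null. A point $(\lambda,c)$ belongs to $S$ if $\lambda>\nu(c)$, and does not if $\lambda<\nu(c)$. Suppose that $\nu$ is discontinuous at $c$. Then, for all $\lambda$ in some open interval, every neighbourhood of $c$ contains points with $\nu<\lambda$ and points with $\nu>\lambda$. For these $\lambda$ we have $(\lambda,c)\in\partial S$. By Fubini's theorem, such $c$ form a null set.
\end{proof}

\begin{example}
Three constraints are too many. In Theorem \ref{four}, minimize the second function when the first, third and fourth take the values $c_1,c_2,c_3$. Then $\nu(c)=-\infty$ if $c_1\notin E$, and $\nu(c)=2c_1c_2-c_1^2c_3$ if $c_1\in E$. So $\nu$ is discontinuous at every point of $E\times\R^2$, which can have positive measure.
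\end{example}

\subsection{S-procedure}
The S-procedure, in the form considered in \cite{Polyak,CFM}, proves a bound $\nu(c)\ge\lambda$ by exhibiting an affine function $h$ such that
\begin{equation}\label{certificate}
h(c)\ge\lambda\qquad\text{and}\qquad\phi_0(x)\ge h(\phi_1(x),\dots,\phi_m(x))\quad\text{for all }x\in\HH.
\end{equation}
When the joint image is not convex one may allow nonlinear $h$, as in penalty and augmented Lagrangian methods. With four constraints this may be of no help for most right hand sides in a cube, even if the objective is positive definite.

\begin{proposition}\label{sproc}
Let $\varepsilon>0$. There are homogeneous trace class forms $\phi_0,\dots,\phi_4$ on $\ell_2$, with $A_0>0$, such that:
\begin{enumerate}
\item $\nu(c)\ge1$ for all $c\in[-1,1]^4$ outside a set of measure less than $\varepsilon$;
\item for no $c\in\R^4$ and no $\lambda>0$ is there a lower semicontinuous $h:\R^4\to\R$ satisfying \eqref{certificate}.
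\end{enumerate}
\end{proposition}

\begin{proof}
Let $(\phi_1,\dots,\phi_4,\phi_0)$ be the mapping $F$ constructed in Theorem \ref{five}. By Step 1 of its proof, $\nu(c)\ge1$ for all $c\in[-1,1]^4$ with $|c_1|\ge\eta$ and $c_2\notin c_1\Omega$. The remaining points of the cube have measure at most $24\eta<\varepsilon$.

For any $c\in\R^4$ there are $x_n$ with $F(x_n)\to(c,0)$. If $h$ is lower semicontinuous and satisfies the second condition in \eqref{certificate}, then $h(c)\le\liminf\phi_0(x_n)=0$.
\end{proof}

In this example $\nu$ is discontinuous wherever $\nu\ge1$. So the hypothesis $A_0\in GL(\HH)^+$ in Proposition \ref{value} cannot be weakened to $A_0>0$.

\section{Conclusions}

On infinite dimensional spaces, the closedness in Polyak's theorem remains true up to a set of codimension one for at most four homogeneous forms, or three non-homogeneous functions, without any definiteness assumption (Theorem \ref{types} and Proposition \ref{nonhom}). With one more function it can fail on a set of positive measure, even for trace class operators with a positive definite linear combination (Theorems \ref{five} and \ref{four}).

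For homogeneous forms, such a failure requires at least two independent linear combinations of finite rank. It cannot occur for bounded operators with a positive invertible combination (Corollary \ref{ranges}). Thus the two natural readings of Polyak's hypothesis, positive definite and positive invertible, which both allow non-closed images by \cite{CFM}, behave differently with respect to measure.

\end{document}
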